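\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{prop}[mythm]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\algo}{\widehat{f}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\deq{\triangleq}

\title{Inconsistency of Interpolation with Laplace Kernels\\ Follows from a Mean Value Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rakhlin and Zhai that, in a fixed odd dimension, no choice of bandwidth makes minimum-norm interpolation with the Laplace kernel consistent. The proof rests on an exact mean value formula at isolated sample points. It treats all bandwidths together and needs no bound on the norm of the interpolant, no Sobolev inequality, and no moments of nearest-neighbor distances. The resulting lower bound holds already in $L^1$, for every nonzero continuous regression function, with exponentially small probability of failure.
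\end{abstract}

\section{Introduction}

Why does an exact fit to noisy data hurt a kernel method in low dimension? Given data $(X_1,Y_1),\ldots,(X_n,Y_n)\in\reals^d\times\reals$, consider the estimator
\begin{equation}
\label{def:interpolant}
\algo_c\deq\underset{f\in\cH_c}{\mathrm{argmin}}~\big\{\norm{f}_{\cH_c}~:~f(X_i)=Y_i \text{ for all } i\big\},
\end{equation}
where $\cH_c$ is the Reproducing Kernel Hilbert Space (RKHS) of the Laplace kernel
\[
K_c(x,x')=c^de^{-c\norm{x-x'}},\qquad c>0.
\]
Minimum-norm kernel interpolants can predict well when $d$ grows with $n$ \citep{liang2020}. In contrast, \citet{rakhlin2019} proved that for fixed odd $d$, with probability $1-O(n^{-1/2})$, the squared error of \eqref{def:interpolant} exceeds a positive constant for all $c$ simultaneously.

Their proof identifies $\cH_c$ with a Sobolev space and bounds $\|\algo_c\|_{\cH_c}$ by the norm of a sum of bump functions. This requires concentration of inverse nearest-neighbor distances. The argument then splits in two. For $c\lesssim n^{1/d}$, the Gagliardo--Nirenberg and Morrey inequalities spread the error at the sample points to their neighborhoods. For larger $c$, the interpolant is too small in $L^2$ to approximate the regression function.

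Later work has widened the scope of the result. \citet{buchholz2022} treats Sobolev spaces of order $d/2<s<3d/4$, a range that includes the Laplace kernel for every $d\ge3$, using bounds on the spectrum of the kernel matrix. \citet{haas2023} extend this to overfitting estimators of comparable norm, again with two regimes of bandwidth. \citet{karhadkar2026} give a direct geometric proof for a fixed $W^{k,p}$ norm. It retains the bump functions, the concentration of nearest-neighbor distances and a Morrey-type inequality, and it does not address the choice of bandwidth. Other approaches prove different statements: \citet{beaglehole2023} take the inputs to be a grid on the torus, while \citet{li2024} fix the kernel and bound the noise-averaged error below by order $n^{-\varepsilon}$.

The present paper dispenses with the norm. We use only that $\algo_c$ fits the data and is a linear combination of kernels centered at the sample. Suppose no other sample point lies near $X_i$. We show that a certain weighted average of $\algo_c$ around $X_i$ equals exactly $\theta Y_i$ for some $\theta\in(0,1]$, with weights bounded uniformly in $c$. If $Y_i=f_0(X_i)+\xi_i$, this average misses $f_0(X_i)$ by
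\[
f_0(X_i)-\theta Y_i=\underbrace{(1-\theta)f_0(X_i)}_{\text{shrinkage}}~+~\underbrace{\theta\,(-\xi_i)}_{\text{noise}}.
\]
When $\xi_i$ and $f_0(X_i)$ have opposite signs, the two terms cannot cancel. Changing the bandwidth only shifts weight from one to the other, and so a single argument covers both regimes.

Several ingredients are borrowed. Summing the error over disjoint balls of radius of order $n^{-1/d}$, and exploiting the Fourier transform of the kernel in odd dimension, both come from \citet{rakhlin2019}. Our count of isolated noisy points is a variant of the one in \citep[Section 4.2]{karhadkar2026}. For $d=1$, \citet[Section 4.3.1]{bartlett2021} motivate the theorem by the explicit shape of the interpolant between sample points. Viewing the kernel as a fundamental solution is standard in the theory of radial basis functions (see, e.g., \citealp{angleitner2021}). Cutting off a fundamental solution is a classical device \citep[Section 4.4]{hormander1983}, as are mean value formulas for constant-coefficient equations \citep{zalcman1973}. What we have not seen elsewhere is the formula centered at a singularity, with weights bounded independently of $c$, and its use for a lower bound on the risk.

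\section{Main Theorem}

Let $\Omega$ be the closed unit ball of $\reals^d$, and let $f_0:\Omega\to\reals$ be continuous and not identically zero. The inputs $X_1,\ldots,X_n$ are independent draws from a distribution $\cP$ on $\Omega$ whose density satisfies $0<c_\rho\le\rho\le C_\rho$. The responses are $Y_i=f_0(X_i)+\xi_i$, where the $\xi_i$ are uniform on $\{-1,+1\}$ and independent of each other and of the inputs. We measure the size of the signal by
\[
\ell(x)\deq\min\{|f_0(x)|,1\},\qquad \mu\deq\E_{X\sim\cP}\,\ell(X)>0.
\]

\begin{mythm}
\label{thm:main}
Let $d$ be odd. There exist $\kappa_d>0$ and $n_0=n_0(d,\rho,f_0)$ such that for $n\ge n_0$, with probability at least $1-\exp(-\kappa_d\mu^2n)$ over the sample,
\begin{equation}
\label{eq:main}
\forall c>0,\qquad
\Big(\E_{X\sim\cP}\big(\algo_c(X)-f_0(X)\big)^2\Big)^{1/2}
\ge\E_{X\sim\cP}\big|\algo_c(X)-f_0(X)\big|
\ge\kappa_d\,\frac{c_\rho}{C_\rho}\,\mu.
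\end{equation}
\end{mythm}

\begin{remark}
This contains the main theorem of \citet{rakhlin2019}, in which $f_0$ is smooth, the loss is quadratic, and the probability of failure is $O(n^{-1/2})$. Sample sizes $n<n_0$ are absorbed by the constant in $O(\cdot)$. Their lower bound also depends on $\rho$ and $f_0$ (Propositions 3.1 and 3.2 of the arXiv version). Dependence on $f_0$ is unavoidable, since for a fixed sample $\algo_c\to0$ in $L^2(\cP)$ as $c\to\infty$.
\end{remark}

Almost surely the $X_i$ are distinct, and we assume so throughout. Since $K_c$ is strictly positive definite, $\algo_c$ then exists for every $c$. Orthogonal projection onto the span of the functions $K_c(\cdot,X_j)$ preserves values at the sample points, so the minimizer lies in this span:
\begin{equation}
\label{eq:representer}
\algo_c(x)=\sum_{j=1}^na_je^{-c\norm{x-X_j}},\qquad \algo_c(X_i)=Y_i.
\end{equation}
No information about the coefficients $a_j$ will be needed.

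\section{Proof}

\subsection{Notation}

We write $B(x,r)$ for the open ball, $B_r=B(0,r)$, and $|B_r|$ for its volume. Integrals with no stated domain are over $\reals^d$. Define the radius $h$ by
\begin{equation}
\label{def:h}
C_\rho|B_{2h}|=\frac1{2n},
\end{equation}
and let $\omega(h)\deq\sup\{|f_0(x)-f_0(x')|:x,x'\in\Omega,\ \norm{x-x'}\le h\}$. Both $h$ and $\omega(h)$ tend to zero as $n\to\infty$. Let
\[
I\deq\Big\{i~:~\norm{X_i}\le1-h,\quad \norm{X_i-X_j}\ge2h\text{ for all }j\ne i,\quad \xi_if_0(X_i)\le0\Big\}.
\]
The set $I$ does not depend on $c$. The balls $B(X_i,h)$, $i\in I$, are disjoint and contained in $\Omega$.

\subsection{Outline}

\begin{enumerate}[(i)]
\item For each $i\in I$, the mean value formula of Appendix~\ref{sec:mean} forces an average error of order $\ell(X_i)$ on $B(X_i,h)$, whatever the bandwidth. This step is deterministic.
\item With high probability, the sum of $\ell(X_i)$ over $I$ is of order $n$. This step does not involve the kernel.
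\end{enumerate}

The precise statements are as follows.

\begin{prop}[Local error]
\label{prop:local}
There is a constant $M_d$, depending only on $d$, such that for all $c>0$ and $i\in I$,
\[
\ell(X_i)\le M_d\left(\frac1{|B_h|}\int_{B(X_i,h)}|\algo_c-f_0|+\omega(h)\right).
\]
\end{prop}

\begin{prop}[Isolated points]
\label{prop:count}
For $n$ large enough in terms of $d,\rho,f_0$, with probability at least $1-\exp(-16^{-d-2}\mu^2n)$,
\[
Z\deq\sum_{i\in I}\ell(X_i)\ge\frac{n\mu}{16}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Proposition~\ref{prop:count}. Sum Proposition~\ref{prop:local} over $i\in I$ and divide by $n$. The balls are disjoint, $\rho\ge c_\rho$, and $n|B_h|=2^{-d-1}/C_\rho$ by \eqref{def:h}. Hence, for every $c>0$,
\[
\frac\mu{16}\le M_d\left(2^{d+1}\,\frac{C_\rho}{c_\rho}\,\E_{X\sim\cP}\big|\algo_c(X)-f_0(X)\big|+\omega(h)\right).
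\]
For large $n$ we have $M_d\,\omega(h)\le\mu/32$. The second inequality in \eqref{eq:main} follows, with $\kappa_d=\min\{2^{-d-6}/M_d,\,16^{-d-2}\}$. The first is Jensen's inequality.
\end{proof}

\subsection{First Step: Control of Local Error}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $b=f_0(X_i)$ and $u(x)=\algo_c(X_i+hx)$. By \eqref{eq:representer},
\[
u(x)=\sum_{j=1}^na_je^{-ch\norm{x-z_j}},\qquad z_j=\frac{X_j-X_i}h,\qquad u(0)=b+\xi_i.
\]
Here $z_i=0$ and $\norm{z_j}\ge2$ for $j\ne i$. Let $w$ and $\theta$ be given by Proposition~\ref{prop:mean}, applied with $ch$ in place of $c$. Then
\[
\int(b-u)\,w=b-\theta(b+\xi_i)=(1-\theta)b-\theta\xi_i.
\]
Since $\xi_ib\le0$ and $|\xi_i|=1$, the right side has absolute value $(1-\theta)|b|+\theta\ge\min\{|b|,1\}=\ell(X_i)$. The bound on $w$ now gives
\[
\ell(X_i)\le\frac{M_d}{|B_1|}\int_{B_1}|u-b|=\frac{M_d}{|B_h|}\int_{B(X_i,h)}|\algo_c-b|.
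\]
Finally, $|f_0-b|\le\omega(h)$ on $B(X_i,h)$.
\end{proof}

\subsection{Second Step: Count of Isolated Points}

We use the bounded differences inequality \citep{mcdiarmid1989}: if $Z$ is a function of $n$ independent variables, and changing any one of them changes $Z$ by at most $D$, then $\mathbb P(Z\le\E Z-t)\le\exp(-2t^2/(nD^2))$ for all $t>0$.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Condition on $X_i$. By \eqref{def:h} and a union bound, $B(X_i,2h)$ contains no other input with probability at least $1/2$. Independently, $\xi_if_0(X_i)\le0$ with probability at least $1/2$. Since $h\to0$, for large $n$ we get
\[
\E Z\ge\frac n4\,\E_{X\sim\cP}\big[\ell(X)\,\mathbb I\{\norm X\le1-h\}\big]\ge\frac{n\mu}8.
\]

Let $Z_j$ be the sum $Z$ computed, with the same $h$, after deleting the pair $(X_j,\xi_j)$. Restoring the pair adds at most one term, and removes the terms whose points lie in $B(X_j,2h)$. The balls of radius $h$ around those points are disjoint subsets of $B(X_j,3h)$, so there are at most $3^d$ of them. All terms lie in $[0,1]$, and therefore $Z_j-3^d\le Z\le Z_j+1$. As $Z_j$ does not depend on $(X_j,\xi_j)$, changing that pair changes $Z$ by at most $3^d+1\le4^d$. Apply the bounded differences inequality with $D=4^d$ and $t=n\mu/16$.
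\end{proof}

\appendix

\section{Mean Value Formula for the Laplace Kernel}
\label{sec:mean}

To construct the weight, we flatten the tip of the kernel and apply the operator that inverts convolution with the kernel. For odd $d$ this is a differential operator, so the weight has compact support. Parity is used nowhere else.

\begin{prop}
\label{prop:mean}
Let $d$ be odd. There is a constant $M_d$, depending only on $d$, with the following property. For every $c>0$ there exist $\theta\in(0,1]$ and a smooth function $w:\reals^d\to\reals$, vanishing outside $B_1$, such that
\[
\int w=1,\qquad |w|\le\frac{M_d}{|B_1|},\qquad\text{and}\qquad\int u\,w=\theta\,u(0)
\]
for every finite sum $u(x)=\sum_ja_je^{-c\norm{x-z_j}}$ in which each center satisfies $z_j=0$ or $\norm{z_j}\ge1$.
\end{prop}

\begin{proof}
Let $k(x)=e^{-c\norm x}$, let $m$ be the integer $(d+1)/2$, and let $L=(1-c^{-2}\Delta)^m$. The classical formula for the Fourier transform of $k$ \citep[Chapter I, Theorem 1.14]{stein1971} reads
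\[
\int k(x)e^{-ip\cdot x}\,dx=\big(1+\norm p^2/c^2\big)^{-m}\int k.
\]
Since $L$ multiplies Fourier transforms by $(1+\norm p^2/c^2)^m$, we have $Lk=(\int k)\,\delta_0$ as distributions. In particular,
\begin{equation}
\label{eq:green}
Lk=0\ \text{ on }\reals^d\setminus\{0\},\qquad\quad k*Lg=\Big(\int k\Big)\,g\ \text{ for every Schwartz function }g.
\end{equation}

\medskip\noindent\textbf{Construction.}
Fix, independently of $c$, a smooth $\eta:\reals^d\to[0,1]$ that equals $1$ on $B_{1/2}$ and has compact support in $B_1$. Define
\[
g\deq\eta+(1-\eta)k,\qquad w\deq\frac{Lg}{\int g},\qquad\theta\deq\frac{\int k}{\int g}.
\]
Then $g$ is a Schwartz function, and $g\ge\max\{k,\eta\}$, so $\theta\in(0,1]$. Off the support of $\eta$ we have $g=k$, so $w$ vanishes there by \eqref{eq:green}. Derivatives of $g$ integrate to zero, so $\int Lg=\int g$ and $\int w=1$.

\medskip\noindent\textbf{The identity.}
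By \eqref{eq:green}, $k*w=\theta g$. The functions $g$ and $k$ agree at the origin and outside $B_1$, hence at every center $z_j$. Since $k$ is even,
\[
\int u\,w=\sum_ja_j\,(k*w)(z_j)=\theta\sum_ja_j\,g(z_j)=\theta\sum_ja_j\,k(z_j)=\theta\,u(0).
\]

\medskip\noindent\textbf{The bound.}
On $B_{1/2}$ we have $Lg=1$. On the shell $1/2\le\norm x\le1$, write
\[
1-g(x)=(1-\eta(x))\,\varphi(\norm x),\qquad\varphi(r)\deq1-e^{-cr}.
\]
For $r\in[1/2,1]$ and $1\le j\le2m$,
\[
0\le\varphi(r)\le c,\qquad|\varphi^{(j)}(r)|=c^je^{-cr}\le c\,\sup_{t>0}t^{j-1}e^{-t/2}=O_d(c).
\]
By the chain and product rules, on the shell each partial derivative of $1-g$ of order at most $2m$ is a linear combination of $\varphi(\norm x),\ldots,\varphi^{(2m)}(\norm x)$, with bounded coefficients that do not depend on $c$. Each is therefore $O_d(c)$. Expanding $L$ and using $2m-1=d$,
\[
|Lg|\le1+\sum_{j=1}^m\binom mjc^{-2j}|\Delta^jg|\le1+O_d\big(c^{-1}+c^{-3}+\cdots+c^{-d}\big)=O_d\big(1+c^{-d}\big).
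\]
On the other hand,
\[
\int g\ge\frac12\int\eta+\frac12\int k=\frac12\int\eta+\frac{c^{-d}}2\int e^{-\norm x}\,dx.
\]
Dividing the two bounds gives $|w|=O_d(1)$, uniformly in $c>0$.
\end{proof}

\end{document}
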